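\documentclass{amsart}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{defin}[theo]{Definition}
\newtheorem{rem}[theo]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\ind}{\mathbf 1}

\title[Hawkes processes with inhibition and general memory]{A sharp stability threshold for two Hawkes populations with a common memory kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This note concerns an excitatory and an inhibitory population of Hawkes processes with rectified linear rates, whose four weight functions are multiples of one probability density $g$ with finite mean. We prove that the system is stable when the signed weight matrix has no eigenvalue in $[1,\infty)$, whatever the shape of $g$ and the spectral radius. The threshold cannot be improved: a simple eigenvalue in $(1,\infty)$ makes the empirical firing rate diverge if $g$ is completely monotone, and for every $g$ if the trace is nonnegative. Two examples show where the result stops. When self-excitation is present, any fixed delay of the inhibition destroys stability once the weights are scaled up enough. With three populations, stability does depend on $g$.
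\end{abstract}

\maketitle

\section{Introduction and main results}

Take an excitatory population ``$+$'' of $N_+$ units and an inhibitory population ``$-$'' of $N_-$ units. Unit $i$ of population $j$ has a baseline rate $a^i_j>0$. The units are driven by independent Poisson random measures $\pi^i_j$ of unit intensity on $\R\times\R_+$. With $x^\pm=\max(\pm x,0)$, the dynamics is
\begin{equation}\label{eq:dyn}
\begin{aligned}
Z^i_j(t)&=\int_0^t\int_0^\infty \ind_{\{z\le a^i_j+X_j(s)^+\}}\,\pi^i_j(ds,dz),\qquad Z_j=\frac1{N_j}\sum_{i=1}^{N_j}Z^i_j,\\
X(t)&=\xi(t)+\int_{(0,t)}h(t-s)\,Z(ds).
\end{aligned}
\end{equation}
Here $X=(X_+,X_-)$ and $Z=(Z_+,Z_-)$ are column vectors and $h$ is the matrix of weight functions. The integrable function $\xi$, called the \emph{input}, is the influence of the past before time $0$. The same equations make sense for any finite number of populations.

We write $|\cdot|$ for the sum of the absolute values of the entries of a vector or matrix, $\|f\|_\omega=\int_0^\infty e^{\omega t}|f(t)|\,dt$ for $\omega\in\R$, and $\|f\|=\|f\|_0$. Throughout, $\int_0^\infty(1+t)|h(t)|\,dt<\infty$. The solution of \eqref{eq:dyn} is built one jump at a time, and $\E|Z(t)|<\infty$ because the rates grow at most linearly. Our main case is
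\begin{equation}\label{eq:h}
h=Cg,\qquad C=\begin{pmatrix}c_{++}&c_{-+}\\ c_{+-}&c_{--}\end{pmatrix},\qquad c_{++},c_{+-}\ge0\ge c_{-+},c_{--},
\end{equation}
where $g$ is a probability density on $\R_+$ with finite mean. It may be unbounded or multimodal, and its support may have gaps.

\begin{defin}
A \emph{stationary version} is a solution on the whole time axis, without input, having a shift-invariant law and finite mean rates.

The system is \emph{stable} if it has a stationary version, unique in law, and if for every input $\xi$ the solution driven by the same Poisson measures has the same jumps as this version after an almost surely finite time $T_\xi$.

The system is \emph{unstable} if it has no stationary version and, for every input, $|Z(t)|/t\to\infty$ almost surely and the event
$\cE=\{\liminf_{t\to\infty}t^{-1}\log|Z(t)|>0\}$
has positive probability.
\end{defin}

The criteria we know of for general weight functions make no use of inhibition. Br\'emaud and Massouli\'e \cite{BM} require the matrix of absolute weights to have spectral radius below one. For weight functions of bounded support, \cite{CGMT} and \cite{SRR} replace absolute values by positive parts. For \eqref{eq:h}, all these conditions force $c_{++}<1$.

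Raad and L\"ocherbach \cite{RL} showed that inhibition can stabilise arbitrarily large weights when the weight functions are exponential. If their two leak rates coincide, their model is \eqref{eq:h} with $g(t)=\nu e^{-\nu t}$, and in our normalisation their assumptions include
\begin{equation}\label{eq:RL}
c_{++}+c_{--}<2,\qquad (c_{++}-c_{--})^2<4c_{+-}|c_{-+}|.
\end{equation}
They point out that their method needs the Markov structure. The closest later results are Markovian too. Costa, Maillard and Muraro found the stability region of a scalar discrete-time model with memory two \cite{CMM1}, and parts of it for memory three \cite{CMM2}. For exponential kernels, Baeumer and Kresin \cite{BK} deduce stationarity from global attractivity of the fluid equation, and they prove that stationarity is undecidable when the number of populations is unrestricted.

This note determines how much inhibition makes \eqref{eq:h} stable for every $g$. Put
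\[
\Gamma=\max_{\theta\ge1}\,(c_{++}-\theta)(\theta-c_{--})=
\begin{cases}
(c_{++}-1)(1-c_{--})&\text{if }c_{++}+c_{--}\le2,\\[2pt]
\frac14(c_{++}-c_{--})^2&\text{otherwise.}
\end{cases}
\]
The inequality $c_{+-}|c_{-+}|>\Gamma$ says that $C$ has no eigenvalue in $[1,\infty)$. The opposite strict inequality says that $C$ has a simple eigenvalue in $(1,\infty)$.

\begin{theo}\label{theo:stable}
Let $h$ be as in \eqref{eq:h} and suppose that $c_{+-}|c_{-+}|>\Gamma$.

1) The system is stable.

2) If $g$ has an exponential moment, there are $\omega,c_1,c_2>0$ such that for all $\xi$ and $t\ge0$,
\begin{equation}\label{eq:exp}
\P(T_\xi>t)\le c_1(1+\|\xi\|_\omega)\,e^{-c_2t}.
\end{equation}

3) There is $\varepsilon_0>0$, depending on $C$ only, such that 1) and 2) extend to
\begin{equation}\label{eq:hgen}
h=C\begin{pmatrix}g&0\\0&\tilde g\end{pmatrix}+h_0,\qquad \tilde g\ge g,\quad \|h_0\|\le\varepsilon_0,
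\end{equation}
provided that $\tilde g$ and $|h_0|$ are integrable and satisfy the same moment assumption as $g$.
\end{theo}

The next result is the matching lower bound on the inhibition.

\begin{theo}\label{theo:unstable}
Let $h$ be as in \eqref{eq:h} and suppose that $c_{+-}|c_{-+}|<\Gamma$. If $c_{++}+c_{--}\ge0$, or if $g$ is completely monotone, then the system is unstable.
\end{theo}

Completely monotone densities include the exponential ones and the power laws proportional to $(1+t)^{-b}$. So for all $c_{++}$ and $c_{--}$, the number $\Gamma$ is the threshold for stability with every kernel. When $|c_{--}|\le c_{++}$, it is the threshold for each kernel separately.

By Theorem \ref{theo:stable}, the second inequality in \eqref{eq:RL} alone makes $h=\lambda Cg$ stable for all $\lambda>0$ and all $g$. In particular, all four weight functions may be delayed by the same arbitrary amount. Our last result shows that the inhibition cannot be delayed alone, and that a third population cannot be added.

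\begin{theo}\label{theo:examples}
1) Let $C$ and $g$ be as in \eqref{eq:h}, with $c_{++}>0$, and let $t_0>0$. For all sufficiently large $\lambda$, the system with
\[
h(t)=\lambda C\begin{pmatrix}g(t)&0\\0&g(t-t_0)\end{pmatrix}
\]
is unstable. Here $g=0$ on $(-\infty,0)$.

2) Consider two excitatory populations and an inhibitory one, with $h=Cg$ and
\[
C=\begin{pmatrix}0&q&-p\\ q&0&0\\ 0&q&-p\end{pmatrix},\qquad q=100,\quad p\ge10^8 .
\]
This matrix has no eigenvalue in $[1,\infty)$. The system is stable for every exponential density $g$, and unstable for $g=\frac1{14}(\ind_{[1,7]}+2\cdot\ind_{[3,7]})$.
\end{theo}

Our Lyapunov functions are attached to the map $s\mapsto(Cs)^+$ rather than to a generator. They are convex for Theorem \ref{theo:stable} and concave for Theorem \ref{theo:unstable}, so Jensen's inequality carries them through a convolution with any kernel. The role of real eigenvalues has precedents. For $c_{--}=0$, the function $-\Gamma$ is the critical curve of \cite{CMM1}. The successive improvement of a ratio in Proposition \ref{prop:W} is a familiar device in the oscillation theory of delay equations \cite{GL}. The growing bursts behind Theorem \ref{theo:examples}.2) are a continuous-time analogue of the alternating trajectories in \cite{CMM1,CMM2}.

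\begin{rem}
We do not treat the critical case $c_{+-}|c_{-+}|=\Gamma$. When $c_{++}+c_{--}<0$, we do not know whether some kernel that is not completely monotone can be stable below $\Gamma$. The model of \cite{RL} with two different leak rates is covered by \eqref{eq:hgen} only when these rates are close.
\end{rem}

\section{Proof of Theorem \ref{theo:stable}}

The letter $K$ denotes constants that may change from line to line and depend neither on time nor on the input. We write $f*dZ(t)=\int_{(0,t)}f(t-s)Z(ds)$ and $H(t)=\int_t^\infty|h|$. The function $H$ is integrable.

Let $(\cF_t)$ be the underlying filtration. After time $t$, the process solves \eqref{eq:dyn} with the shifted Poisson measures and the $\cF_t$-measurable input
\[
\xi_t(v)=\xi(t+v)+\int_{(0,t]}h(t+v-s)\,Z(ds).
\]
Call a jump \emph{spontaneous} if it comes from an atom of $\pi^i_j$ with $z\le a^i_j$. Let $Z^0$ be the contribution of these jumps to $Z$, and let $\cG_t$ be generated by $\cF_t$ and all spontaneous jumps, past and future. With $u=X^+$ taken coordinatewise,
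\[
dZ=dZ^0+u\,dt+dM,
\]
where $N_jM_j$ is a compensated counting process with $(\cG_t)$-intensity $N_ju_j$.

\subsection{A convex Lyapunov function}
Write
\[
C=\begin{pmatrix}\alpha&-\beta\\ \gamma&-\delta\end{pmatrix},\qquad
\Delta=\beta\gamma-\alpha\delta,\qquad
\chi(\kappa)=(\kappa-\alpha)(\kappa+\delta)+\beta\gamma,
\]
so that $\Delta$ is the determinant and $\chi$ the characteristic polynomial. For $s=(s_1,s_2)$ we put $(x,y)=Cs$ and $F(s)=(x^+,y^+)$. The assumption of Theorem \ref{theo:stable} is that $\chi>0$ on $[1,\infty)$.

\begin{prop}\label{prop:W}
Suppose that $\chi>0$ on $[1,\infty)$. There is a convex, positively homogeneous function $W:\R^2\to\R_+$, nonincreasing in $s_2$, such that
\[
W(F(s))+|F(s)|\le W(s)\qquad\text{for all }s\in\R_+^2 .
\]
\end{prop}

\begin{proof}
We have $|F(s)|\le(\alpha+\gamma)s_1$ on $\R^2_+$. So it suffices to find a nonnegative, convex, positively homogeneous $W_0$, nonincreasing in $s_2$, with $W_0(s)\ge s_1$ and $W_0\circ F\le\theta W_0$ on $\R_+^2$ for some $\theta<1$. We then take $W=(\alpha+\gamma)W_0/(1-\theta)$.

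For $\kappa\in\R$ let
\[
D_\kappa(s)=\big((\alpha-\kappa)s_1-\beta s_2\big)^+=(x-\kappa s_1)^+ .
\]
Fix $s\in\R_+^2$. If $x\le0$, then $D_\kappa(F(s))=0$. If $x>0$, then $D_\kappa(F(s))$ is at most the positive part of
\begin{equation}\label{eq:id}
(\alpha-\kappa)x-\beta y=(\alpha-\delta-\kappa)x-\Delta s_1=(\alpha-\delta-\kappa)(x-\kappa s_1)-\chi(\kappa)s_1 .
\end{equation}

\textbf{Part 1.} Suppose that $\Delta\ge0$. Choose $\theta\in(0,1)$ and $\eta>0$ with $\chi\ge\alpha\eta$ on $[\theta,\infty)$. Let $\kappa\ge\theta$ and $x>0$. If $\kappa\ge\alpha-\delta$, the middle expression in \eqref{eq:id} is nonpositive. Otherwise $0<\alpha-\delta-\kappa\le\alpha$, and the last expression is at most $(\alpha-\delta-\kappa)(x-(\kappa+\eta)s_1)$. Hence
\[
D_\kappa\circ F\le\alpha D_{\kappa+\eta}\quad\text{on }\R_+^2,\qquad\kappa\ge\theta .
\]
Take $n\ge1$ with $\theta+n\eta\ge\alpha$, so that $D_{\theta+n\eta}=0$ on $\R_+^2$. Since $x^+\le\theta s_1+D_\theta(s)$, the function
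\[
W_0(s)=s_1^++\sum_{i=0}^{n-1}\alpha^i\theta^{-i-1}D_{\theta+i\eta}(s)
\]
satisfies $W_0(F(s))\le\theta s_1+\sum_{i=0}^{n}\alpha^i\theta^{-i}D_{\theta+i\eta}(s)=\theta W_0(s)$.

\textbf{Part 2.} Suppose that $\Delta<0$. Then $\chi$ has roots $\kappa<0<\kappa'<1$, with $\kappa'=\alpha-\delta-\kappa$. By \eqref{eq:id}, $D_\kappa\circ F\le\kappa'D_\kappa$. Moreover $x^+\le D_\kappa(s)$. So $W_0=s_1^++AD_\kappa$ works with $\theta=\kappa'+1/A$, which is less than one for large $A$.
\end{proof}

\subsection{A bound on the mean rates}
The martingale is at most a small fraction of the activity, plus an error whose mean is bounded however large the activity is.

\begin{lem}\label{lem:noise}
Consider $d$ populations. Let $\varphi\ge0$ be bounded and measurable, and let $0<\varepsilon\le1$. Then
\[
\E\Big[\sup_{t\ge0}\Big(\Big|\int_0^t\varphi\,dM\Big|-\varepsilon\int_0^t\varphi|u|\,ds\Big)\,\Big|\,\cG_0\Big]\le\frac{2d\sup\varphi}{\varepsilon}.
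\]
\end{lem}

\begin{proof}
Let $b=\pm\varepsilon/\sup\varphi$. Then $e^{b\varphi}-1-b\varphi\le b^2\varphi^2\le|b|\varepsilon\varphi$. The process
\[
\exp\Big(N_jb\int_0^t\varphi\,dM_j-N_j\int_0^t(e^{b\varphi}-1-b\varphi)u_j\,ds\Big)
\]
is a positive $(\cG_t)$-supermartingale started at one. By the maximal inequality, $\sup_t(\pm\int_0^t\varphi\,dM_j-\varepsilon\int_0^t\varphi u_j\,ds)$ exceeds $z$ with conditional probability at most $e^{-|b|z}$. Integrate in $z$, and sum over $j$ and the two signs.
\end{proof}

Let $f\ge0$ be integrable, and choose $n$ so that $f^\sharp=(f-n)^+$ has $\|f^\sharp\|\le\varepsilon$. Applying the lemma to $\varphi(s)=(f(t-s)\wedge n)\ind_{\{s<t\}}$ gives
\begin{equation}\label{eq:noise}
|f*dM|\le(\varepsilon f+f^\sharp)*|u|+f^\sharp*d|Z|+\zeta,\qquad \zeta\ge0,\quad\E[\zeta(t)\mid\cG_0]\le K,
\end{equation}
where $K$ depends on $f$ and $\varepsilon$.

\begin{prop}\label{prop:mean}
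Suppose that $\chi>0$ on $[1,\infty)$. There is $\varepsilon_0>0$, depending on $C$ only, with the following property. For $h$ as in \eqref{eq:hgen}, there is an integrable $r\ge0$ such that for every input and almost every $t$,
\begin{equation}\label{eq:mean}
\E|u(t)|\le K\big(1+|\xi(t)|+r*|\xi|(t)\big).
\end{equation}
If $g$ and $|h_0|$ have an exponential moment, so does $r$.
\end{prop}

\begin{proof}
Let $L$ be a Lipschitz constant of $W$, and put $V=W+|\cdot|$ and $\theta=L/(L+1)$. Then $W\le\theta V$. Let $\tilde S=(g*dZ_+,\tilde g*dZ_-)\in\R_+^2$. Since $X=C\tilde S+\xi+h_0*dZ$,
\[
V(u)\le V(F(\tilde S))+(L+1)\big(|\xi|+|h_0|*d|Z|\big).
\]
We use in turn Proposition \ref{prop:W}, the monotonicity of $W$ in $s_2$, and Jensen's inequality for the sublinear function $W$:
\[
V(F(\tilde S))\le W(\tilde S)\le W(g*dZ)\le g*W(u)+L\,g*d|Z^0|+L\,|g*dM| .
\]
Take expectations and apply \eqref{eq:noise} to $g$. The locally integrable function $m(t)=\E V(u(t))$ dominates $\E|u(t)|$ and satisfies
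\[
m\le f*m+K(1+|\xi|),\qquad f=\theta g+(L+1)|h_0|+L(\varepsilon g+2g^\sharp).
\]
With $\varepsilon_0=\frac12(L+1)^{-2}$ we have $\|f\|\le\frac{1+\theta}2+3L\varepsilon$, which is less than one for small $\varepsilon$. Iterate the inequality. As $f^{*n}*m\to0$ in $L^1_{\rm loc}$, we obtain \eqref{eq:mean} with $r=\sum_{n\ge1}f^{*n}$. If $g$ and $|h_0|$ have an exponential moment, then $\|f\|_\omega<1$ for small $\omega>0$, and so $\|r\|_\omega<\infty$.
\end{proof}

\subsection{Coupling}
We couple solutions through their Poisson measures, as in \cite{BM}. The bound \eqref{eq:mean} replaces the contraction used there.

\begin{prop}\label{prop:coupling}
A system with any number of populations that satisfies \eqref{eq:mean}, with $r$ integrable, is stable. If $\|h\|_\omega+\|r\|_\omega<\infty$ for some $\omega>0$, then \eqref{eq:exp} holds.
\end{prop}

\begin{proof}
Let $Z,Z'$ be solutions with $\cF_0$-measurable inputs $\xi,\xi'$ and the same Poisson measures. A \emph{discrepancy} is a jump of a unit in only one of them. Let $T$ be the supremum of the discrepancy times, $\tau_t$ the first discrepancy after $t$, and $N=\max_jN_j$. Until $\tau_t$, the discrepancies have intensity at most $N|\xi_t(v)-\xi_t'(v)|$ at time $t+v$. This bound is $\cF_t$-measurable, so
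\begin{equation}\label{eq:disc}
\P(\tau_t=\infty\mid\cF_t)\ge e^{-N\|\xi_t-\xi'_t\|},\qquad
\P(t+l<\tau_t<\infty\mid\cF_t)\le N\int_l^\infty|\xi_t-\xi_t'| .
\end{equation}
Spontaneous jumps are never discrepancies, so \eqref{eq:disc} also holds with $\cG_t$ in place of $\cF_t$.

\textbf{Part 1.} Suppose that $\E|\xi|+\E|\xi'|\le b$ for an integrable function $b$. By \eqref{eq:mean}, for all $t$,
\[
\E\int_l^\infty(|\xi_t|+|\xi'_t|)\le\varrho(l):=\int_l^\infty b+K\int_l^\infty H+KH(l)\|b\| ,
\]
and $\varrho(l)\to0$ as $l\to\infty$. Call an integer $k\in[0,n)$ good if $\|\xi_{kl}-\xi'_{kl}\|\le A$. If $T>nl$, one of three things happens:
\begin{itemize}
\item at least $n/2$ of these integers are not good;
\item at least $n/2$ are good, and $(kl,(k+1)l]$ contains a discrepancy for each good $k$;
\item $(k+1)l<\tau_{kl}<\infty$ for some $k<n$.
\end{itemize}
Markov's inequality, successive conditioning and \eqref{eq:disc} give
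\[
\P(T>nl)\le\frac{2\varrho(0)}A+(1-e^{-NA})^{n/2}+nN\varrho(l).
\]
Choose $A$, then $n$, then $l$ large. It follows that $\P(T>t)\to0$, uniformly over all pairs of inputs with the same bound $b$.

\textbf{Part 2.} For real $n>0$, let $Z^{(n)}$ be the solution started at time $-n$ with zero input. Its mean rate is bounded by $K$. For $n'>n$, the input of $Z^{(n')}$ at time $-n$ therefore has mean absolute value at most $KH$. By Part 1, for each $t$, the jumps of $Z^{(n)}$ and $Z^{(n')}$ agree on $(t,\infty)$ with probability tending to one as $n\to\infty$, uniformly in $n'>n$. Hence there is an adapted limit $Z^*$ in the same sense. Its law is shift-invariant, and its mean rates are finite by Fatou's lemma.

Define $X^*(t)=\int_{(-\infty,t)}h(t-s)Z^*(ds)$. If $Z^{(n)}$ and $Z^*$ agree after $t-l$, then
\[
\int_t^\infty|X^{(n)}-X^*|\le\int_{(-\infty,t-l]}H(t-s)\,\big(|Z^{(n)}|+|Z^*|\big)(ds).
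\]
The right side has mean at most $K\int_l^\infty H$. So the left side tends to zero in probability. By Lenglart's inequality, $X^{(n)}$ and $X^*$ select the same Poisson atoms after $t$ with probability tending to one. Thus $Z^*$ is a stationary version.

The input of any stationary version at time $0$ has mean absolute value bounded by a multiple of $H$. Part 1 then shows that $T_\xi<\infty$ almost surely. It also shows that the law of any stationary version is the limit of the shifted laws of the solution with zero input. This gives uniqueness.

\textbf{Part 3.} For \eqref{eq:exp} we follow the weak Harris argument of \cite{HMS}. We have
\[
\|\xi_l\|_\omega\le e^{-\omega l}\|\xi\|_\omega+\|h\|_\omega\int_0^le^{-\omega(l-s)}\,|Z|(ds).
\]
So \eqref{eq:mean} gives $\E\|\xi_l\|_\omega\le K_1e^{-\omega l}\|\xi\|_\omega+K_1$, with $K_1\ge1$ independent of $l$ and $\xi$. Let
\[
v_t=\|\xi_t\|_\omega+\|\xi'_t\|_\omega,\qquad d_t=\min\big(1,4N\|\xi_t-\xi'_t\|_\omega\big),\qquad A=8K_1 .
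\]
Fix $l$ with $K_1e^{-\omega l}\le\frac14$ and $8NAe^{-\omega l}\le1$. For deterministic inputs, $\E v_l\le v_0/4+2K_1$.

In the absence of discrepancies, $\|\xi_l-\xi_l'\|_\omega\le e^{-\omega l}\|\xi-\xi'\|_\omega$. By \eqref{eq:disc} we get $\E d_l\le d_0/2$ if $d_0<1$, and $\E d_l\le1-e^{-NA}/2$ if $d_0=1$ and $v_0\le A$. In the remaining case $d_0=1$, $v_0>A$, we have $d_l\le d_0$ and $\E v_l\le v_0/2$.

Choose $\eta>0$ with $(1-e^{-NA}/2)(1+2\eta K_1)<1$, and put $\Psi_t=\sqrt{d_t(1+\eta v_t)}$. In all three cases, the Cauchy--Schwarz inequality gives $\E\Psi_l\le\vartheta\Psi_0$ with a constant $\vartheta<1$. Conditioning at the times $kl$ and using \eqref{eq:disc} again,
\[
\P(T>kl)\le\E d_{kl}\le\E\Psi_{kl}\le\vartheta^k(1+\eta\,\E v_0).
\]
Finally take $Z'=Z^*$, for which $\E\|\xi'\|_\omega\le K\|H\|_\omega<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:stable}]
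Proposition \ref{prop:mean} verifies the assumptions of Proposition \ref{prop:coupling} for every $h$ of the form \eqref{eq:hgen}, and \eqref{eq:h} is a special case.
\end{proof}

\section{Proof of Theorem \ref{theo:unstable}}

It is enough to obtain exponential growth with a probability that is bounded below on bounded sets of inputs.

\begin{lem}\label{lem:levy}
A system with any number of populations is unstable if
\begin{equation}\label{eq:escape}
\inf_{\|\xi\|\le A}\P(\cE)>0\qquad\text{for every }A>0 .
\end{equation}
\end{lem}

\begin{proof}
By L\'evy's zero-one law, $\P(\cE\mid\cF_n)\to0$ almost surely on $\cE^c$. By \eqref{eq:escape}, $\|\xi_n\|\to\infty$ there. Since
\[
\sum_{i=1}^n\|\xi_i\|\le n\|\xi\|+(H(0)+\|H\|)\,|Z(n)|,
\]
we get $|Z(t)|/t\to\infty$ almost surely on $\cE^c$. The same is clear on $\cE$. A stationary version would have an almost surely integrable input at time $0$, and Fatou's lemma would then contradict the finiteness of its mean rates.
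\end{proof}

\subsection{A concave Lyapunov function}
Put $\sigma=(\delta-\alpha)^+$. This number is zero when the trace of $C$ is nonnegative.

\begin{prop}\label{prop:U}
Let $\theta>0$ satisfy $\chi(\theta)<0$. There is a concave, positively homogeneous function $U:\R^2\to\R$ with $U(1,0)>0$ and
\[
U(F(s)+\sigma s)\ge(\theta+\sigma)U(s)+|s|\qquad\text{for all }s\in\R_+^2 .
\]
\end{prop}

\begin{proof}
By scaling, it suffices to obtain $\eta|s|$ in place of $|s|$ for some $\eta>0$. We have $\beta\gamma<(\alpha-\theta)(\delta+\theta)$. Hence $\alpha>\theta$, and every $b$ slightly larger than $\gamma/(\alpha-\theta)$ satisfies $b\beta<\delta+\theta$. For such $b$, the linear form $\ell(s)=bs_1-s_2$ satisfies $\ell(Cs)\ge\theta\ell(s)+\eta|s|$ on $\R_+^2$, for some $\eta>0$. Therefore
\begin{equation}\label{eq:ell}
\ell(F(s))=bx^+-y-y^-\ge\theta\ell(s)+\eta|s|-y^- .
\end{equation}

\textbf{Part 1.} Suppose that $\Delta>0$. From $\chi(\theta)=\theta(\theta-\alpha+\delta)+\Delta<0$ we get $\delta<\alpha-\theta$. Also $\gamma>0$, so we may require $b\delta<\gamma$. If $y<0$, then $s_1\le\delta s_2/\gamma$, and thus $\ell(s)\le-\eta'|s|$ for some $\eta'>0$, while $\ell(F(s))\ge0$. After decreasing $\eta$, we may therefore drop $y^-$ from \eqref{eq:ell}. Take $U=\ell$.

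\textbf{Part 2.} Suppose that $\Delta\le0$. Then $\gamma x-\alpha y=-\Delta s_2\ge0$, so $\gamma x^+\ge\alpha y^+$. The second coordinate of $C(F(s)+\sigma s)$ is thus
\[
\gamma x^+-\delta y^++\sigma y\ge(\alpha-\delta+\sigma)y^+-\sigma y^-\ge-\sigma y^- .
\]
Take $U(s)=\ell(s)-y^-/\theta$. Then $U(1,0)=b$, and \eqref{eq:ell} gives
\[
U(F(s)+\sigma s)\ge(\theta+\sigma)\ell(s)+\eta|s|-y^--\frac\sigma\theta y^-=(\theta+\sigma)U(s)+\eta|s| .\qedhere
\]
\end{proof}

\subsection{Exponential growth}
In the next statement $g$ need not have integral one.

\begin{prop}\label{prop:growth}
Let $\theta>0$ satisfy $\chi(\theta)<0$. There is $\varepsilon>0$, depending only on $C$ and $\theta$, with the following property. Suppose that $h=Cg+h_0$, where $g\ge0$ is integrable, and that for some function $k\ge0$ and some $\mu>0$,
\[
g=k+\sigma k*g,\qquad\|g\|_{-\mu}=1/\theta,\qquad\|h_0\|_{-\mu}\le\varepsilon .
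\]
Then \eqref{eq:escape} holds.
\end{prop}

\begin{proof}
Let $L$ be a Lipschitz constant of $U$ and take $\varepsilon=\min(1,1/(6L\theta))$. Put $S=g*dZ$, $v=u+\sigma S$ and $f=(\theta+\sigma)k$. Taking Laplace transforms in the equation for $k$ gives $\|f\|_{-\mu}=1$. Moreover
\[
S=k*v+k*dZ^0+k*dM,\qquad|u-F(S)|\le|\xi|+|h_0|*d|Z| .
\]
Apply Proposition \ref{prop:U} at the point $S(t)$, and then the superadditivity of $U$ and Jensen's inequality. We obtain
\begin{multline}\label{eq:renewal}
U(v)-f*U(v)\ge U(1,0)\,f*dZ^0_++g*d|Z|\\
-L\big(|\xi|+|h_0|*d|Z|+f*dZ^0_-+|f*dM|\big).
\end{multline}

We integrate this against $e^{-\mu t}$ over $[0,T]$, with $T\ge1$. For an integrable $\varphi\ge0$ and a signed measure $B$, Fubini's theorem gives
\[
\int_0^Te^{-\mu t}\varphi*dB\,dt=\|\varphi\|_{-\mu}\int_0^Te^{-\mu t}dB-R,\qquad|R|\le\|\varphi\|\,e^{-\mu T}\,|B|((0,T]),
\]
and $R\ge0$ if $B\ge0$. Write
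\[
I=\int_0^Te^{-\mu t}d|Z|,\qquad I'=\int_0^Te^{-\mu t}|u|\,dt,\qquad J=|Z(T)|+\int_0^T|u|\,dt .
\]
Since $\|f\|_{-\mu}=1$ and $\int_0^T|v|\le KJ$, the left side of \eqref{eq:renewal} has integral at most $Ke^{-\mu T}J$. On the right side we use \eqref{eq:noise}. This gives
\begin{multline*}
Ke^{-\mu T}J\ge U(1,0)e^{-\mu}Z_+^0(1)+\frac I\theta-2L\varepsilon(I+I')\\
-L\Big(\|\xi\|+\int_0^\infty e^{-\mu t}dZ^0_-+\int_0^\infty e^{-\mu t}\zeta(t)\,dt\Big).
\end{multline*}

Now apply Lemma \ref{lem:noise} with the parameter $\frac12$, to $\varphi(t)=e^{-\mu t}$ and to $\varphi=1$. For all $T$ simultaneously, $I'\le2I+\zeta'$ and $J\le3|Z(T)|+\zeta'$, where $\zeta'\ge0$ and $\E[\zeta'\mid\cG_0]\le K$. As $6L\varepsilon\le1/\theta$, the terms in $I$ have a nonnegative sum. Hence
\[
Ke^{-\mu T}|Z(T)|\ge U(1,0)e^{-\mu}Z^0_+(1)-L\|\xi\|-\Xi\qquad\text{for all }T\ge1 .
\]
Here $\Xi\ge0$ does not depend on $T$. Since $Z^0_-$ is independent of $Z_+^0$, we have $\E[\Xi\mid Z^0_+]\le K_2$, with $K_2$ independent of the input.

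The event $U(1,0)e^{-\mu}Z^0_+(1)\ge LA+2K_2+1$ has a positive probability, which does not depend on the input. Given this event, $\Xi\le2K_2$ with probability at least $\frac12$. If both occur and $\|\xi\|\le A$, then $|Z(T)|\ge e^{\mu T}/K$ for all $T\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:unstable}]
Since $\beta\gamma<\Gamma$, there is $\theta>1$ with $\chi(\theta)<0$. Choose $\mu>0$ with $\|g\|_{-\mu}=1/\theta$. If $\sigma=0$, take $k=g$.

If $\sigma>0$, then $g$ is completely monotone by assumption. For a locally integrable, completely monotone function $f$, the solution $R$ of $R+f*R=f$ is completely monotone, and in particular nonnegative \cite[Chapter 5, Theorem 3.1]{GLS}. Apply this to $f=\sigma g$ and take $k=R/\sigma$.

In both cases, Proposition \ref{prop:growth} with $h_0=0$ and Lemma \ref{lem:levy} finish the proof.
\end{proof}

\begin{rem}
Propositions \ref{prop:mean} and \ref{prop:growth} do not use the first moment of $h$. So for a density $g$ of infinite mean and zero input, the mean rates remain bounded when $c_{+-}|c_{-+}|>\Gamma$, and $\P(\cE)>0$ under the other assumptions of Theorem \ref{theo:unstable}.
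\end{rem}

\section{Proof of Theorem \ref{theo:examples}}

\subsection{Delayed inhibition}
Apply Proposition \ref{prop:growth} to the matrix $\left(\begin{smallmatrix}\alpha&0\\ \gamma&0\end{smallmatrix}\right)$, for which $\sigma=0$, with $\theta=\alpha/2$ and the kernel $\lambda g$. The resulting $\varepsilon$ does not depend on $\lambda$. For $\lambda>2/\alpha$, the equation $\lambda\|g\|_{-\mu}=2/\alpha$ has a solution $\mu>0$, and $\mu\to\infty$ as $\lambda\to\infty$. The remainder $h_0$ consists of the two delayed weight functions, so
\[
\|h_0\|_{-\mu}=\frac{2(\beta+\delta)}\alpha\,e^{-\mu t_0}\le\varepsilon
\]
for large $\lambda$. Lemma \ref{lem:levy} now gives assertion 1).

\subsection{Three populations}
The eigenvalues of $C$ are $0$ and the roots of $\kappa^2+p\kappa-q^2$, all of which are less than one. Assertion 2) then follows from the next two propositions.

\begin{prop}
The three-population system is stable for $g(t)=\nu e^{-\nu t}$, $\nu>0$.
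\end{prop}

\begin{proof}
Let $Y=X_1-\xi_1=X_3-\xi_3$ and $Y'=X_2-\xi_2\ge0$. Up to an error of at most $K(1+|\xi|)$, the mean drift of $(Y,Y')$ is
\[
\nu\,(-Y+qY'-pY^+,\ -Y'+qY^+).
\]
We have $2qY^+Y'\le2q^2(Y^+)^2+Y'^2/2$ and $p\ge2q^2$. So the scalar product of this vector with $(Y,Y')$ is at most $-\nu(Y^2+Y'^2)/2$.

Let $\Phi=(1+Y^2+Y'^2)^{1/2}$. The jumps are bounded, so each has a second-order effect on $\Phi$ of at most $K/\Phi$. Their total rate is at most $K(\Phi+|\xi|)$. Hence $\frac d{dt}\E\Phi\le-\frac\nu2\E\Phi+K(1+|\xi|)$ almost everywhere. This gives \eqref{eq:mean} with $r(t)=e^{-\nu t/2}$, and Proposition \ref{prop:coupling} applies.
\end{proof}

\begin{prop}
The three-population system is unstable for $g=\frac1{14}(\ind_{[1,7]}+2\cdot\ind_{[3,7]})$.
\end{prop}

\begin{proof}
Put $\phi=q^2g*g-pg$. For $6<t<10$, apart from one point,
\[
(g*g)'(t)=\tfrac1{14}\big(g(t-1)+2g(t-3)-3g(t-7)\big)\ge\tfrac3{196}.
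\]
Also $g$ is nonincreasing on $[3,\infty)$, and $g*g\le\frac3{14}$. We shall use the following facts:
\begin{itemize}
\item $\phi$ vanishes outside $[1,14]$, is nonpositive on $[0,2]$ and nonnegative on $(7,\infty)$;
\item $\phi\le2500-\frac p{14}\ind_{[1,7]}$;
\item $\phi(t)-100t$ is nondecreasing on $[6,10]$.
\end{itemize}
Until Part 4 the input is zero.

\textbf{Part 1: reduction to a scalar equation.} Let $\mathbf e=(1,0,1)$. For an integer $n$, let $A_n\in\cG_0$ be the event that $Z^0_2(1)=0$ and
\[
|Z^0(t)-n(t\wedge1)\mathbf e|\le K_3(1+t)\qquad\text{for all }t\ge0 .
\]
For a suitable fixed $K_3$, we have $\P(A_n)>0$ for every $n$. Indeed, we may ask each unit of populations $1$ and $3$ to make exactly one spontaneous jump in each interval $((i-1)/n,i/n]$, $1\le i\le n$, and use the law of large numbers after time $1$.

We work on $A_n$. There $Z_2(1)=0$, so $u_1=u_3=0$ on $[0,2]$. Define
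\[
w=u_1+n\ind_{[0,1]},\qquad D(t)=Z^0(t)-n(t\wedge1)\mathbf e+M(t),
\]
with $w=0$ at negative times. Then $dZ_j=w\,dt+dD_j$ for $j=1,3$, and $dZ_2=(q\,g*dZ_1)\,dt+dD_2$. Therefore, on $(1,\infty)$,
\[
w=(\phi*w+E)^+,\qquad E=q^2g*g*dD_1+q\,g*dD_2-p\,g*dD_3 .
\]
These kernels have bounded variation, so $|E(t)|\le KD^*(t)$, where $D^*(t)=\sup_{s\le t}|D(s)|$. Lemma \ref{lem:noise} with $\varphi=1$ gives
\[
D^*(t)\le K_3(1+t)+\zeta+\varepsilon\int_0^t|u|,\qquad\E[\zeta\mid\cG_0]\le6/\varepsilon .
\]
Moreover $\int_0^t|u|\le2\int_0^tw+qZ_1(t)\le(2+q)\int_0^tw+qD^*(t)$. Given $\eta\in(0,\frac12]$, we can thus fix $\varepsilon$ so small that on $A_n\cap\{\zeta\le\sqrt n\}$,
\begin{equation}\label{eq:E}
|E(t)|+D^*(t)\le\eta\int_0^tw+K_4(1+t+\sqrt n)\qquad\text{for all }t\ge0 .
\end{equation}
Neither $\varepsilon$ nor $K_4$ depends on $n$. Parts 2 and 3 are deterministic arguments on this event.

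\textbf{Part 2: the first burst.} Call a pair $(s,m)$, with $s\ge0$, a \emph{burst} if
\begin{itemize}
\item[(a)] $m\ge2K_4(17+s+\sqrt n)$ and $\int_0^{s+5/4}w\le2m$;
\item[(b)] on $[s-\frac{25}4,s+\frac{31}4]$, the function $w$ vanishes outside $[s,s+\frac54]$ and has integral $m$;
\item[(c)] $\phi*w(s+\frac{31}4)<-m$.
\end{itemize}
Under (a), inequality \eqref{eq:E} gives $w(t)\le2501\int_0^tw+m/2$ for $1<t\le s+16$. By Gronwall's lemma, $\int_0^{s+16}w\le K_0m$ for a numerical constant $K_0\ge1$. We fix $\eta=1/(2K_0)$. Then (a) implies
\begin{equation}\label{eq:Em}
|E|\le m\quad\text{on }[0,s+16].
\end{equation}

For large $n$, the pair $(0,n)$ satisfies (a). Let $2\le t\le\frac{31}4$, and suppose that $w=0$ on $(1,t-1]$. The interval $[t-7,t-1]$ contains $[\frac34,1]$, so
\[
\phi*w(t)\le2500n-pn/56<-n ,
\]
and $w(t)=0$ by \eqref{eq:Em}. Advancing one unit of time at a time, we find that $(0,n)$ is a burst.

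\textbf{Part 3: each burst produces a larger one.} Let $(s,m)$ be a burst, and let
\[
y(t)=\int_s^{s+5/4}\phi(t-v)w(v)\,dv .
\]
By (b), for $t\ge s+\frac{31}4$,
\begin{equation}\label{eq:split}
\phi*w(t)=y(t)+\int_{s+31/4}^{t}\phi(t-v)w(v)\,dv .
\end{equation}
The function $y$ is continuous, and $y(t)-100mt$ is nondecreasing on $[s+\frac{31}4,s+10]$. Also $y(s+\frac{31}4)<-m$ and $y(s+\frac{33}4)\ge0$. So $y(s')=-m$ for some $s'\in(s+\frac{31}4,s+\frac{33}4)$.

Since $\phi=0$ on $[0,1)$, the integral in \eqref{eq:split} vanishes for $t\le s'$. By \eqref{eq:Em}, $w=0$ on $[s+\frac{31}4,s']$. The integral then vanishes up to $s'+1$, and is nonpositive up to $s'+\frac54$. It follows that
\[
w(t)\ge\big(100(t-s')-2\big)m\ \text{ on }[s',s'+1],\qquad w\le2501m\ \text{ on }[s',s'+\tfrac54].
\]
Hence $m'=\int_{s'}^{s'+5/4}w$ lies in $[48m,3200m]$. Furthermore, $w$ has integral at least $2m$ on each of $[s',s'+\frac14]$ and $[s'+\frac34,s'+1]$.

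Let $s'+\frac54<t\le s'+\frac{31}4$, so that $t\le s+16$. The interval $[t-7,t-1]$ contains one of the two intervals just mentioned. If $w=0$ on $(s'+\frac54,t-1]$, then
\[
\phi*w(t)\le2500(m+m')-pm/7<-3200m\le-m',
\]
because $p\ge10^8$. So $w(t)=0$ by \eqref{eq:Em}. Advancing again by unit steps, we obtain (b) and (c) for $(s',m')$. Property (a) follows from $m'\ge48m$ and $s'\le s+9$. Thus $(s',m')$ is a burst.

\textbf{Part 4: conclusion.} By induction, there are bursts $(s_i,m_i)$ with $s_i\le9i$ and $m_i\ge48^in$. By \eqref{eq:E},
\[
Z_1(t)\ge\frac12\int_0^tw-K_4(1+t+\sqrt n).
\]
So for large $n$, the event $\cE$ occurs on $A_n\cap\{\zeta\le\sqrt n\}$.

Now let $\|\xi\|\le A$. By the version of \eqref{eq:disc} for $\cG_0$, the solution with input $\xi$ has the same jumps as the solution with zero input with conditional probability at least $e^{-NA}$. Take $n$ so large that also $6/(\varepsilon\sqrt n)\le e^{-NA}/2$. By Markov's inequality for $\zeta$, the solution with input $\xi$ satisfies
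\[
\P(\cE)\ge\tfrac12e^{-NA}\,\P(A_n)>0 .
\]
This is \eqref{eq:escape}, and Lemma \ref{lem:levy} applies.
\end{proof}

\end{document}
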